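# Minimax Rates for Offline Reinforcement Learning with Realizability and Single-Policy Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies offline reinforcement learning when the data cover the target policy and the learner has only a finite class containing a regularized value function and density ratio. In this setting, $O(\epsilon^{-6})$ samples are known to suffice for an $\epsilon$-optimal policy. The optimal rate has remained open, as has the question of whether realizability alone can give the usual $\epsilon^{-2}$. We first determine the minimax sample complexity for each regularizer $x^p/p$ with $1<p\le2$. For small $\epsilon$ and the best regularization strength, it is $\Theta(H^{2+p}C^p\log N/\epsilon^{2+p})$, where $H$ is the effective horizon, $C$ the concentrability coefficient and $N$ the class size. In particular, the exponent for quadratic regularization is exactly four. We then show that realizing any collection of state-action functions, defined without reference to the names of states and actions, still requires $\widetilde\Omega(\epsilon^{-3})$ samples once $H\gtrsim\log(1/\epsilon)$. Thus no such assumption yields the $\epsilon^{-2}$ rate.

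## 1 Introduction

Guarantees for offline reinforcement learning (RL) with function approximation need assumptions on both the data and the function class. Classical analyses require coverage of all policies and closure of the class under the Bellman operator (Chen and Jiang, 2019). Pessimism reduces the coverage requirement to a single policy but keeps the closure requirement (Xie et al., 2021). Realizability, which asks only that the class contain the target, is much weaker. For value functions alone it is insufficient (Foster et al., 2022).

Zhan et al. (2022) showed that both assumptions can be weakened together. Their algorithm, PRO-RL, regularizes the linear program of the MDP and assumes that its primal and dual solutions are realizable. It needs $O(\epsilon^{-6})$ samples. Later work recovered $\epsilon^{-2}$ by adding completeness-type conditions or dependence on an action gap (Rashidinejad et al., 2023; Ozdaglar et al., 2023). It was not known whether the slow rate belongs to the algorithm or to the assumptions. We therefore ask:

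<p align="center"><em>What is the optimal sample complexity under realizability and single-policy concentrability?</em></p>

There are three difficulties. First, a sharp bound on the density ratio requires control of the value error, although the value function need not be identifiable on much of the data. Second, a realizable density ratio reveals the hidden structure used by existing hard instances. Third, a lower bound for one regularizer does not exclude a better choice of functions to realize. Our contributions are as follows.

- We propose Pairwise Optimality Testing (POT). For the regularizer $x^p/p$, it needs $O(H^{2+p}C^p\log N/\epsilon^{2+p})$ samples. For every strongly convex regularizer, it improves the $\epsilon^{-6}$ of PRO-RL to $\epsilon^{-4}$.

- We prove a lower bound that matches in $H$, $C$, $\log N$, $\epsilon$ and the regularization strength, up to a constant depending only on $p$.

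- We prove an $\widetilde\Omega(HC\log N/\epsilon^3)$ lower bound for every *label-free* realizability assumption. It holds even when the solutions for all regularizers and all strengths are realized simultaneously. Letting $p\downarrow1$ shows that the exponent three is sharp.

### 1.1 Related Work

**Offline RL with Density Ratios.** Regularized occupancy optimization was developed by Lee et al. (2021) and analyzed by Zhan et al. (2022). Jiang and Huang (2020) realize the value functions of all candidate policies. Chen and Jiang (2022) realize only optimal quantities and obtain a gap-dependent bound.

**Regularized Objectives.** Uehara et al. (2023) study soft Q-functions under partial coverage. Liu et al. (2026) improve their rate from $\epsilon^{-4}$ to $\epsilon^{-2}$ for the regularized objective at fixed strength. We measure the unregularized return, so the strength must shrink with $\epsilon$. In tabular KL-regularized MDPs, Hao et al. (2026) propagate a one-sided squared value error under the optimal occupancy, using pessimism to fix its sign. Lemma C.2 uses this type of recursion for each sign separately. Estimation by pairwise tests is classical (Birgé, 1983) and was used in offline RL by Xie and Jiang (2021).

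**Lower Bounds.** We use the technique of hiding latent states among many observations (Foster et al., 2022; Jia et al., 2024). The closest lower bound is the $\Omega(1/(\epsilon\Delta^2))$ of Liu et al. (2026), for $Q^\star$-realizability and Bellman completeness with gap $\Delta$. Like Example 1 of Zhan et al. (2022), it places an uncovered decision behind nearly tied actions, and we do the same. In the instances of Liu et al., the optimal density ratio depends on the hidden partition, so their bound does not cover our setting.

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$ and $u_\pm=\max\{\pm u,0\}$. The empirical mean is $\mathbb E_n$, and $\|X\|_n^2=\mathbb E_nX^2$. For distributions, $\mathrm{Hel}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. The letter $c$ and the symbol $\lesssim$ denote or hide universal constants.

## 2 Problem Setup

### 2.1 Discounted MDPs and the Regularized Program

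**Markov Decision Process.** Consider a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma,\rho)$ with deterministic rewards in $[0,1]$, and set $H=1/(1-\gamma)$. As in Zhan et al. (2022), the initial distribution $\rho$ has full support. A policy $\pi$ has value $V^\pi\in[0,H]$, normalized discounted occupancy $d^\pi$, and return $J(\pi)=(1-\gamma)\mathbb E_\rho V^\pi$. Let $\pi^\star$ be an optimal policy, with values $V^\star,Q^\star$.

**Regularized Program.** Let $\mu$ be a state-action distribution with $\mu(s)>0$ for all $s$, and put $\pi_D(a\mid s)=\mu(s,a)/\mu(s)$. An *instance* is an MDP together with $\mu$. Fix $\alpha>0$ and a strictly convex, continuously differentiable $f$ on $[0,\infty)$. The program maximizes $\mathbb E_\mu[wr-\alpha f(w)]$ over $w\ge0$ subject to

$$
(1-\gamma)\mathbb E_\rho\phi+\mathbb E_\mu\big[w\,(\gamma P\phi-\phi)\big]=0\quad\text{for all }\phi:\mathcal S\to\mathbb R. \tag{1}
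$$

Write $g=f'$. Since (1) implies $\mathbb E_\mu w=1$, we may subtract a linear function from $f$ and assume $g(0)=0$. Our main examples are $f_p(x)=x^p/p$ for $1<p\le2$. A weight $w$ defines the policy $\pi_w(a\mid s)\propto w(s,a)\pi_D(a\mid s)$, with $\pi_w=\pi_D$ where the normalizer vanishes.

**Proposition 2.1.** *The program has a unique solution $w_\alpha$ on $\operatorname{supp}\mu$, which we extend by zero. A feasible $w$ equals $w_\alpha$ if and only if some $v$ satisfies, on $\operatorname{supp}\mu$,*

$$
r+\gamma Pv-v-\alpha g(w)\le0,\quad\text{with equality wherever }w>0. \tag{2}
$$

*This $v$, denoted $v_\alpha$, is unique. It is the value of $\pi_\alpha:=\pi_{w_\alpha}$ for the reward $r-\alpha g(w_\alpha)$, and $d^{\pi_\alpha}=w_\alpha\mu$.*

### 2.2 Offline Learning and Data Coverage

**Offline Data.** The learner knows $\pi_D$ and observes $n$ independent tuples $(s_0,s,a,r,s')$. Here $(s,a)\sim\mu$, $r=r(s,a)$, $s'\sim P(\cdot\mid s,a)$, and $s_0\sim\rho$ is drawn independently.

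**Assumption 2.2 (Concentrability).** $d^{\pi^\star}\le C\mu$ and $w_\alpha\le C$.

**Assumption 2.3 (Realizability).** The learner has a class $\mathcal F$ of at most $N$ pairs $(v,w)$ that contains $(v_\alpha,w_\alpha)$.

**Remark 2.1.** These are the assumptions of Zhan et al. (2022, Corollary 1), with $\mathcal F=\mathcal V\times\mathcal W$. Throughout, we write $\beta=\alpha g(C)$ and take $\beta\le1$. Then $|v_\alpha|\le H$, so we discard pairs that violate $|v|\le H$ or $0\le w\le C$.

**Learning Objective.** A policy is $\epsilon$-optimal if $\operatorname{SubOpt}(\pi):=J(\pi^\star)-J(\pi)\le\epsilon$. Given $f,\alpha,H,C,N$, let $n_\alpha^\star(\epsilon)$ be the least $n$ for which some learner returns such a policy with probability at least $0.99$, for every instance and class satisfying the assumptions. Our lower bounds allow randomized learners and history-dependent policies.

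## 3 Pairwise Optimality Testing

PRO-RL compares candidates through the value of an empirical Lagrangian. POT instead tests conditions (1) and (2), in directions determined by a competing candidate.

Set $\iota=\log(28N/\delta)$ and $\tau=\sqrt{\iota/n}$. For a function $X$ of one tuple, let

$$
\operatorname{rad}(X)=2\tau\|X\|_n+5\tau^2\|X\|_\infty .
$$

For $\theta=(v,w)$ and $\theta'=(v',w')$, put $u=v-v'$ and

$$
e_\theta=r+\gamma v(s')-v(s)-\alpha g(w),\qquad
\Lambda_{\theta,\theta'}=(1-\gamma)u(s_0)+w\,(\gamma u(s')-u(s)).
$$

Weights are always evaluated at $(s,a)$. We say that $\theta$ *passes against* $\theta'$ if

$$
\mathbb E_n[\psi e_\theta]\le\operatorname{rad}(\psi e_\theta)\quad\text{for }\psi\in\{-wu_+(s),\ w'u_-(s),\ w'-w\}, \tag{3}
$$

$$
\mathbb E_n\Lambda_{\theta,\theta'}\le\operatorname{rad}(\Lambda_{\theta,\theta'}), \tag{4}
$$

$$
\sqrt{\mathbb E_n[(1-\gamma)u_+(s_0)^2+\gamma wu_+(s')^2]}\le\sqrt{\mathbb E_n[wu_+(s)^2]}+8H\sqrt C\,\tau. \tag{5}
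$$

> **Algorithm 1: Pairwise Optimality Testing (POT)**
>
> **Input:** data, $\mathcal F$, $\pi_D$, and parameters $f,\alpha,\gamma,C,\delta$.
> 1. Evaluate (3)–(5) for every ordered pair in $\mathcal F$.
> 2. Select any $(\widehat v,\widehat w)$ that passes against every member of $\mathcal F$.
>
> **Output:** $\widehat\pi=\pi_{\widehat w}$, or $\pi_D$ if no candidate qualifies.

**Theorem 3.1.** *Suppose Assumptions 2.2 and 2.3 hold, and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy in each of the following cases.*

*(i) $f=f_p$, $\alpha C^{p-1}\le\epsilon/2$, and*
$$
n\ge c\,\frac{H^{2+p}C^{2-p}\,\iota}{(p-1)^2\alpha^2\epsilon^p}.
$$

*(ii) $f$ is $M$-strongly convex on $[0,C]$, $\alpha=\epsilon/(2g(C))$, and $n\ge cH^6C^2g(C)^2\iota/(M^2\epsilon^4)$.*

**Remark 3.1.** For $p=2$, part (i) requires $O(H^4\iota/(\alpha^2\epsilon^2))$ samples. The corresponding bound of Zhan et al. (2022, Theorem 1) is $O(H^6C^2\iota/(\alpha^2\epsilon^4))$. Our improvement is statistical: POT enumerates pairs and uses $O(nN^2)$ function evaluations.

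## 4 Minimax Lower Bounds

We first show that Theorem 3.1(i) is tight, and that stronger regularization does not help.

**Theorem 4.1.** *Let $f=f_p$, $H\ge2$, $C\ge16$ and $N\ge2$. There is $\epsilon_0>0$, depending only on $(p,H,C)$ and universal when $p=2$, such that the following holds for $\epsilon\le\epsilon_0$.*

*(i) If $\alpha C^{p-1}\ge320\epsilon/(p-1)$, then $n_\alpha^\star(\epsilon)=\infty$.*

*(ii) Otherwise, $n_\alpha^\star(\epsilon)\ge cH^{2+p}C^{2-p}\log N/(\alpha^2\epsilon^p)$.*

*Together with Theorem 3.1, this gives, with constants depending only on $p$,*

$$
\inf_\alpha n_\alpha^\star(\epsilon)=\Theta\!\left(\frac{H^{2+p}C^p\log N}{\epsilon^{2+p}}\right).
$$

One might hope to reach $\epsilon^{-2}$ by realizing other functions. An *isomorphism* of instances consists of a bijection of states and, at each state, a bijection of actions, which together preserve $P,r,\rho,\mu$. A *target* $\Phi$ assigns to each instance $I$ a function $\Phi_I$ on its state-action pairs, with values in an arbitrary set. We call $\Phi$ **label-free** if $\Phi_{I'}\circ\chi=\Phi_I$ for every isomorphism $\chi:I\to I'$. A label-free policy is a policy given by such a target.

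Examples include $Q^\star$, $(v_\alpha,w_\alpha)$, soft Q-functions with reference $\pi_D$, and the density ratio of any label-free policy. Any collection of label-free targets, even an infinite one, is again a label-free target. The target may depend on $n$ and $\epsilon$.

**Theorem 4.2.** *Let $\Phi$ be label-free. Suppose $\epsilon\le10^{-4}$, $C\ge16$, $H\ge24\log(1/\epsilon)$, $N\ge1/\epsilon$, and*

$$
n\le c\,\frac{HC\log N}{\epsilon^3\log(1/\epsilon)}.
$$

*There are a family of three-action instances and a class of size at most $N$ containing $\Phi_I$ for every $I$ in the family, with the following properties. In each instance, an optimal policy and all label-free policies satisfy $d^\pi\le C\mu$. Every learner, even one knowing $r,\rho,\mu$, has $\operatorname{SubOpt}>\epsilon$ with probability greater than $0.01$ on some instance.*

**Sharpness of the Exponent.** Take $p=1+1/\log(eHC/\epsilon)$ and $\alpha=\epsilon/(2C^{p-1})$ in Theorem 3.1. The resulting bound is $O(H^3C\iota\log^2(eHC/\epsilon)/\epsilon^3)$. Theorem 4.2 is therefore tight in $C$, $\log N$ and $\epsilon$ up to logarithms. A factor $H^2$ remains between these two bounds.

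**Comparison with Completeness Assumptions.** Theorem 4.2 is consistent with the known $\epsilon^{-2}$ guarantees. Completeness conditions require the class to describe how *incorrect* candidates behave in the true MDP. A label-free target depends on the instance alone and carries no such information.

## 5 Theoretical Analysis

This section outlines the arguments. Complete proofs appear in Appendices C and D.

### 5.1 Analysis for POT

**Proof Sketch of Theorem 3.1.** The true pair passes all its tests, so it suffices to compare two pairs that pass against each other. Adding their optimality conditions bounds

$$
D_n:=\mathbb E_n[(w-w')(g(w)-g(w'))]
$$

by the noise in (4), which depends on $\|wu\|_n$. The function $u$ can be large on the data. However, a squared-error recursion controls $u_+$ under the weight $w$, and $u_-$ under $w'$. This suffices because

$$
w|u|\le wu_++w'u_-+2H|w-w'|. \tag{6}
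$$

For $f_p$, we obtain $D_n\lesssim H^2C^{2-p}\tau^2/((p-1)\alpha^2)$. The policy loss is at most $\beta+48H\,\mathbb E_\mu(\sqrt{\widehat w}-\sqrt{w_\alpha})^2$, and this squared distance is controlled by $D_n^{1/p}$.

### 5.2 Analysis for the Lower Bounds

**Proof Sketch of Theorem 4.1.** Two branches have weights $\eta\asymp\epsilon/H$ and $0$. A value difference of order $\alpha\eta^{p-1}$ decides which is which. The unused branch leads to a hidden, rarely sampled state where the usual action fails. We place the value difference at a state that already carries weight of order $C$. The regularizer is flattest there, which lets that state have little data.

**Proof Sketch of Theorem 4.2.** In each of many corridors, the best action appends a random bit to a hidden string. The other two actions append $0$ and $1$. Flipping a bit is a symmetry, so no label-free target reveals the string. In a fraction of order $\epsilon$ of the corridors, the usually best action appends $1$, and repeating it leads to a decision absent from the data. Avoiding this action everywhere costs order $\epsilon$, and so does accepting the risk. Locating the exceptional corridors takes order $\epsilon^{-3}$ samples.

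## 6 Conclusion

For power regularizers, the minimax exponent under realizability and single-policy concentrability is $2+p$. No label-free realizability assumption reduces it below three with polynomial dependence on the other parameters. Our results concern finite classes, exact realizability and independent transitions. Efficient implementation and the optimal horizon dependence in Theorem 4.2 remain open.

---

# Appendix

## A Proof of Proposition 2.1

Equation (1) holds exactly when $w\mu=d^{\pi_w}$ (Puterman, 1994, Section 6.9). The feasible set is thus a compact polytope, and it contains $d^{\pi_D}/\mu$. Strict concavity gives a unique maximizer. The constraints are linear, so the KKT conditions (2) are necessary and sufficient.

Since $\rho>0$, every state has an action with $w_\alpha>0$. Averaging the equalities in (2) under $\pi_\alpha$ gives its Bellman equation for the reward $r-\alpha g(w_\alpha)$, which has a unique solution. ∎

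## B Supporting Lemmas

We use the performance difference identity

$$
\operatorname{SubOpt}(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(V^\star(s_t)-Q^\star(s_t,a_t)\big), \tag{7}
$$

whose summands are nonnegative. We also use the standard bounds, for $0\le\Delta\le1/2$,

$$
\mathrm{TV}(P^n,Q^n)^2\le n\,\mathrm{Hel}^2(P,Q),\qquad
\mathrm{Hel}^2\big(\mathrm{Ber}(\tfrac12+\Delta),\mathrm{Ber}(\tfrac12)\big)\le3\Delta^2. \tag{8}
$$

**Lemma B.1.** *Fix a function $X$ of one tuple, and let $B=\|X\|_\infty$ and $\sigma^2=\mathbb EX^2$. With probability at least $1-4e^{-\iota}$,*
$$
|\|X\|_n-\sigma|\le2B\tau,\qquad|\mathbb E_nX-\mathbb EX|\le\operatorname{rad}(X).
$$

*Proof.* Bernstein's inequality, applied to $X^2$ and $X$, gives
$$
|\|X\|_n^2-\sigma^2|\le\sqrt2B\sigma\tau+\tfrac23B^2\tau^2,\qquad
|\mathbb E_nX-\mathbb EX|\le\sqrt2\sigma\tau+\tfrac43B\tau^2 .
$$
With $t=|\|X\|_n-\sigma|$, the first left side is at least $t\max\{\sigma,t\}\ge\frac34t\sigma+\frac14t^2$. This forces $t\le2B\tau$. Now substitute $\sigma\le\|X\|_n+2B\tau$ into the second bound. ∎

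The next lemma hides information from the learner. A *template* is an instance whose states $(o,\ell)$ have a visible part $o$ and a hidden part $\ell\in L_o$. We use finite families of templates, indexed by $\omega$, which share their states and $r,\rho,\mu$. In each family, $r,\rho,\mu$ do not depend on $\ell$.

The *$K$-fold lift* replaces every state by $K$ copies. Every draw from $\rho$, $\mu$ or $P$ selects a uniform copy. For each $o$, the $K|L_o|$ copies are named by an independent uniform bijection onto $[K|L_o|]$, and a state is presented as $(o,\text{name})$.

Lifting preserves optimal values, density ratios and conditions (1)–(2). If a template's $(v_\alpha,w_\alpha)$ does not depend on $\ell$, one pair is therefore correct for all namings.

A learner is *blind* if it sees only the visible parts of states, both in the data and while its policy runs.

**Lemma B.2.** *For every learner on the lifts, there is a blind learner such that, for every $\omega$, the laws of the first $t$ template state-action pairs of their policies differ by at most $(3n+t)^2/K$ in total variation. The laws average over namings, data and internal randomness.*

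*Proof.* The data and the trajectory involve $3n+t$ state draws. Reveal the naming only as needed. After $i$ draws, the next draw repeats a copy with probability at most $i/K$. Otherwise its name is uniform among unused names, which is within $i/K$ of uniform among all names. Hence all names can be replaced by independent uniform names at a total cost of at most $\sum_{i<3n+t}2i/K$. A blind learner can generate these names itself. ∎

Below, $\omega$ is uniform and $K$ is chosen last, so the error in Lemma B.2 is arbitrarily small, uniformly over learners. A failure probability above $0.01$ on average implies the same for some fixed $\omega$ and naming. Hidden parts are trivial unless specified.

## C Proofs for Algorithm 1

### C.1 Lemmas for Theorem 3.1

**Lemma C.1.** *With probability at least $1-\delta$, the pair $\theta_\alpha=(v_\alpha,w_\alpha)$ passes against every $(v',w')\in\mathcal F$, and*
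$$
\mathbb E_\mu(\sqrt{w'}-\sqrt{w_\alpha})^2\le2\,\mathbb E_n(\sqrt{w'}-\sqrt{w_\alpha})^2+8C\tau^2. \tag{9}
$$

*Proof.* Take $\theta=\theta_\alpha$. Each $\psi$ in (3) is nonnegative where $w_\alpha=0$, so (2) gives $\mathbb E[\psi e_\theta]\le0$. Equation (1) with $\phi=u$ gives $\mathbb E\Lambda_{\theta,\theta'}=0$. With $\phi=u_+^2$, it shows that the two integrands in (5) have equal expectations. Their square roots are at most $2H\sqrt C$.

Apply Lemma B.1 to these six functions and to $\sqrt{w'}-\sqrt{w_\alpha}$. The total failure probability is at most $28Ne^{-\iota}=\delta$. ∎

**Lemma C.2.** *Let $f$ be $M$-strongly convex on $[0,C]$. If $\theta$ and $\theta'$ pass against each other, then*
$$
D_n\lesssim\frac{H^2\tau^2}{\alpha^2M}+Cg(C)H\tau .
$$
*If $g$ is concave, the second term can be omitted.*

*Proof.* Let $\kappa=H\sqrt C\tau$ and $d=\|w-w'\|_n\le\sqrt{D_n/M}$. Define
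$$
X^2=\mathbb E_n[wu_+(s)^2],\qquad Y^2=\mathbb E_n[(1-\gamma)u_+(s_0)^2+\gamma wu_+(s')^2].
$$
Define $X',Y'$ in the same way using $w',u_-$, and let
$$
U^2=\mathbb E_n\big[\min\{w,w'\}\,(g(w)-g(w'))^2\big].
$$
We have $|u|\le2H$, $|e_\theta|\le3H$, and
$$
e_{\theta'}-e_\theta=u(s)-\gamma u(s')+\alpha(g(w)-g(w')). \tag{10}
$$

*Step 1: one-sided value errors.* Add the first test in (3) for $\theta$ to the second test for $\theta'$. Each radius is at most $6\kappa X+30\kappa^2$, so
$$
\mathbb E_n[wu_+(s)(e_{\theta'}-e_\theta)]\le12\kappa X+60\kappa^2 .
$$
By Cauchy–Schwarz,
$$
\gamma\,\mathbb E_n[wu_+(s)u(s')]\le\sqrt\gamma XY,\qquad
\mathbb E_n[wu_+(s)(g(w')-g(w))]\le XU.
$$
The second bound uses that its integrand is positive only where $w<w'$. Test (5) gives $Y\le X+8\kappa$. Substituting (10), we obtain
$$
(1-\sqrt\gamma)X^2\le(20\kappa+\alpha U)X+60\kappa^2 .
$$
Since $1-\sqrt\gamma\ge1/(2H)$, this inequality and its symmetric counterpart imply
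$$
X+Y+X'+Y'\lesssim H(\kappa+\alpha U). \tag{11}
$$

*Step 2: noise in the flow tests.* Apply (6) to $u(s)$ and to $u(s')$, and note that $\|(1-\gamma)u(s_0)\|_n\le Y+Y'$. This gives
$$
\|\Lambda_{\theta,\theta'}\|_n\lesssim\sqrt C(X+Y+X'+Y')+Hd .
$$
Also $\|\Lambda_{\theta,\theta'}\|_\infty\le6CH$. By (11) and symmetry, both radii in (4) are at most a constant times
$$
H\tau d+CH^2\tau^2+\alpha\sqrt C\,H\tau U. \tag{12}
$$

*Step 3: the weights.* Identity (10) gives
$$
\alpha D_n=\mathbb E_n[(w'-w)e_\theta]+\mathbb E_n[(w-w')e_{\theta'}]+\mathbb E_n\Lambda_{\theta,\theta'}+\mathbb E_n\Lambda_{\theta',\theta}.
$$
By (3), each of the first two terms is at most $6H\tau d+15CH\tau^2$. Bound the last two using (4) and (12). Since $\alpha MC\le\alpha g(C)\le1$, we get
$$
\alpha D_n\lesssim H\tau\sqrt{D_n/M}+\frac{H^2\tau^2}{\alpha M}+H\tau\cdot\alpha\sqrt C\,U. \tag{13}
$$
The bound $U\le\sqrt C\,g(C)$ now proves the first claim.

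If $g$ is concave, then $x(g(y)-g(x))\le g(x)(y-x)$ for $0\le x\le y$. Thus $U^2\le g(C)D_n$, and
$$
\alpha^2CU^2\le\beta^2CD_n/g(C)\le D_n/M .
$$
The last term of (13) is then at most the first, which proves the second claim. ∎

The next lemma bounds policy loss by a squared Hellinger distance. Related changes of measure appear in imitation learning (Foster et al., 2024).

**Lemma C.3.** *Every $w\ge0$ satisfies $\operatorname{SubOpt}(\pi_w)\le\beta+48H\,\mathbb E_\mu(\sqrt w-\sqrt{w_\alpha})^2$.*

*Proof.* By (2), $r+\gamma Pv_\alpha-v_\alpha\le\beta$ on $\operatorname{supp}\mu$. The policy $\pi^\star$ uses only these pairs, so $V^\star\le v_\alpha+H\beta$.

Write $\pi=\pi_w$. Let $\lambda:\mathcal S\to[0,1]$ be the fixed point of the monotone contraction defined by
$$
\lambda(s)=\sum_a\pi(a\mid s)q(s,a),\qquad
q(s,a)=\begin{cases}\gamma P\lambda(s,a),&w_\alpha(s,a)>0,\\1,&\text{otherwise.}\end{cases}
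$$
Where $w_\alpha>0$, condition (2) gives $v_\alpha-r-\gamma PV^\pi\le\gamma P(v_\alpha-V^\pi)$. Elsewhere the left side is at most $H$. Averaging under $\pi$ and using monotonicity gives $v_\alpha-V^\pi\le H\lambda$. Hence
$$
\operatorname{SubOpt}(\pi)\le\beta+\mathbb E_\rho\lambda .
$$

Fix $s$. Let $z=q(s,\cdot)-\lambda(s)$, $\sigma^2=\mathbb E_{\pi_\alpha}z^2$, and $h^2(s)=\mathrm{Hel}^2(\pi_\alpha(\cdot\mid s),\pi(\cdot\mid s))$. We have $|z|\le1$, $\mathbb E_\pi z=0$, and
$$
\pi_\alpha-\pi=2\sqrt{\pi_\alpha}(\sqrt{\pi_\alpha}-\sqrt\pi)-(\sqrt{\pi_\alpha}-\sqrt\pi)^2 .
$$
Therefore $|\mathbb E_{\pi_\alpha}z|\le2h\sigma+h^2$. For $F(x)=x+x^2$, it follows that
$$
\mathbb E_{\pi_\alpha}F(q)-F(\lambda)=(1+2\lambda)\mathbb E_{\pi_\alpha}z+\sigma^2\ge\sigma^2-6h\sigma-3h^2\ge-12h^2 .
$$
On the support of $\pi_\alpha$, convexity and $F(0)=0$ give $F(q)\le\gamma P[F(\lambda)]$. Iterating along $\pi_\alpha$ yields
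$$
\mathbb E_\rho\lambda\le\mathbb E_\rho F(\lambda)\le12H\sum_sd^{\pi_\alpha}(s)h^2(s).
$$

Finally, consider the action vectors $x=\sqrt{\mu w_\alpha}(s,\cdot)$ and $y=\sqrt{\mu w}(s,\cdot)$. If $y\ne0$, then
$$
\sqrt{d^{\pi_\alpha}(s)}\,h(s)=\Big\|x-\frac{\|x\|}{\|y\|}y\Big\|\le2\|x-y\|.
$$
If $y=0$, the same bound follows from $h^2\le2$. Squaring and summing over $s$ completes the proof. ∎

### C.2 Proof of Theorem 3.1

Work on the event of Lemma C.1. A candidate is selected, and it and $\theta_\alpha$ pass against each other. Put $T_n=\mathbb E_n(\sqrt{\widehat w}-\sqrt{w_\alpha})^2$. Lemma C.3 and (9) give
$$
\operatorname{SubOpt}(\widehat\pi)\le\epsilon/2+96HT_n+384HC\tau^2 .
$$
Either sample size condition makes the last term at most $\epsilon/4$. This uses $\alpha^2C^{p-1}\le1$ in case (i) and $MC\le g(C)$ in case (ii). It remains to show $T_n\le\epsilon/(384H)$.

(i) Here $g$ is concave and $M=(p-1)C^{p-2}$. For $x>y\ge0$, the number $t=(\sqrt x-\sqrt y)^2$ is at most both $x$ and $(x-y)^2/x$. Thus
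$$
(p-1)t^p\le(p-1)x^{p-2}(x-y)^2\le(x-y)(x^{p-1}-y^{p-1}).
$$
Jensen's inequality and Lemma C.2 give
$$
T_n^p\le\frac{D_n}{p-1}\lesssim\frac{H^2C^{2-p}\,\iota}{(p-1)^2\alpha^2n},
$$
and the stated sample size suffices.

(ii) By Lemma C.2,
$$
T_n\le\|\widehat w-w_\alpha\|_n\le\sqrt{D_n/M}\lesssim\frac{H\tau}{\alpha M}+\sqrt{\frac{Cg(C)H\tau}{M}} .
$$
The hypothesis is $\tau\le M\epsilon^2/(\sqrt c\,H^3Cg(C))$. For large $c$, both terms are sufficiently small multiples of $\epsilon/H$. ∎

## D Proofs for the Lower Bounds

In all three constructions, $\gamma\ge1/2$, and the states $\mathsf G,\mathsf B$ are absorbing.

### D.1 Proof of Theorem 4.1(i)

**Construction.** Use actions $\{1,2\}$, visible states $s,x,\mathsf G,\mathsf B$, and $\omega\in\{1,2\}$. The state $x$ has hidden part $\ell\in\{1,2\}$. Action $a$ at $s$ leads to $(x,a)$. From $(x,\ell)$, both actions lead to $\mathsf G$ if $\ell=\omega$, and to $\mathsf B$ otherwise.

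Let $\rho$ be uniform over the visible states. Let $\mu$ give them masses $\frac14,\frac14,\frac1C,\frac12-\frac1C$, with uniform actions.

Let $w$ be the density ratio of the uniform policy. Its occupancies at $\mathsf G$ and $\mathsf B$ are equal and lie in $[1/4,1/2]$. Hence $w(\mathsf G)\ge C/4$ and $w(\mathsf G)/w(\mathsf B)=C/2-1\ge7$. All rewards are zero except at $\mathsf G$, where the reward is
$$
\Delta:=\alpha\big(g(w(\mathsf G))-g(w(\mathsf B))\big)\ge\frac\beta4(1-7^{1-p})\ge\frac{(p-1)\beta}5 .
$$
Note that $\Delta\le\beta\le1$.

**Assumptions.** The penalized rewards $r-\alpha g(w)$ agree at $\mathsf G$ and $\mathsf B$. The penalized value of the uniform policy is therefore independent of $\ell$ and $\omega$, and (2) holds with equality everywhere. A class of size one is realizable. Both this policy and the optimal policy that plays $\omega$ at $s$ and is uniform elsewhere have ratio at most $C$.

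**Loss.** Let $Z$ be the probability that the output policy, started at $s$, plays the wrong action. By (7), $\operatorname{SubOpt}\ge\gamma^2\Delta Z/4\ge\Delta Z/16$. Blind data have the same law for both values of $\omega$, so $\mathbb EZ=1/2$ for a blind learner.

For any $n$, Lemma B.2 gives $\mathbb EZ\ge0.49$ on a sufficiently large lift. Thus $Z>1/4$ with probability above $0.01$. On that event, $\operatorname{SubOpt}>(p-1)\beta/320\ge\epsilon$. ∎

### D.2 Proof of Theorem 4.1(ii)

**Parameters.** Set $m=\lfloor\log_2N\rfloor$ and
$$
\eta=\frac{1280\epsilon}H,\qquad\nu=\frac{(\eta/C)^{2-p}}{16},\qquad t=\frac\eta{8\nu},\qquad\Delta=\frac{64\alpha g(\eta)}H .
$$
Let $b=\eta$ if $p=2$, and $b=C/2$ otherwise. Choose $\epsilon_0$ so that
$$
\beta\le\tfrac1{128},\qquad H\eta\le1,\qquad Hb\nu\le\tfrac18,\qquad b+t\le C .
$$
This is possible because $\beta<320\epsilon/(p-1)$ and $\eta,b\nu,t\to0$ as $\epsilon\to0$. For $p=2$, a universal $\epsilon_0$ works. We then have $\Delta\le1/4$, and concavity of $g$ gives
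$$
g(b+t)-g(b)\le4g(\eta). \tag{14}
$$

**Construction.** Use actions $\{1,2\}$ and $\omega\in\{1,2\}^m$. Block $j$ has visible states $s_j$, $x_{j,i}$ and $y_{j,i}$ for $i\in\{1,2\}$. Each $x_{j,i}$ has hidden part $\ell\in[L]$. Call branch $i$ *active* if $i=\omega_j$.

- Action $i$ at $s_j$ leads to $x_{j,i}$. The hidden part is uniform if the branch is active, and equals $1$ otherwise.
- At an active $x_{j,i}$, action $1$ leads to $y_{j,i}$ and action $2$ leads to $\mathsf B$.
- At an inactive $x_{j,i}$, both actions lead to $y_{j,i}$, except that action $1$ leads to $\mathsf B$ when $\ell=1$.
- From $y_{j,i}$, both actions lead to $\mathsf G$ with probability $\frac12+\Delta\mathbf 1\{i=\omega_j\}$, and to $\mathsf B$ otherwise.

The reward is $1$ at $\mathsf G$, $\alpha g(\eta)$ for action $2$ at every $x_{j,i}$, and zero elsewhere. For a small $0<\xi\le1/(8H)$, assign the following masses.

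| Visible state | $m\mu(\cdot,1)$ | $m\mu(\cdot,2)$ | $m(1-\gamma)\rho$ |
|---|---|---|---|
| $s_j$ | $1/8$ | $1/8$ | $\eta/8$ |
| $x_{j,i}$ | $1/8$ | $\xi$ | $\xi\eta$ |
| $y_{j,i}$ | $\nu/2$ | $\nu/2$ | $b\nu$ |

The states $\mathsf G,\mathsf B$ share the remaining masses equally, with uniform actions. Each has positive initial mass and data mass at least $1/8$.

**Assumptions.** Let $\pi_\omega$ play $\omega_j$ at $s_j$, action $1$ at active $x$-states, action $2$ at inactive ones, and uniformly elsewhere. Its density ratio $w$ does not depend on $\ell$. On the actions it uses, $w$ equals $\eta$ at $s_j$ and at inactive $x$-states, and $(\gamma+8\xi)\eta\le\eta$ at active $x$-states. It lies in $[b,b+t]$ at $y$-states and is at most $8$ at $\mathsf G,\mathsf B$. Hence $w\le C$.

For $\lambda\in\{0,1\}$, let $v$ be the value of $\pi_\omega$ for the reward $r-\lambda\alpha g(w)$. It does not depend on $\ell$. We check that no unused action improves on $v$. We have $v(\mathsf B)\le0$ and $\Gamma:=v(\mathsf G)-v(\mathsf B)\ge H(1-\beta)$. Every $y$-state therefore satisfies
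$$
v(y)-v(\mathsf B)\ge\gamma\Gamma/2-\beta\ge1/4 .
$$

At an $x$-state, an action leading to $\mathsf B$ loses at least $\gamma/4-2\beta>0$. Any other unused action has reward zero and the same successor as the used action, whose net reward is nonnegative. At $s_j$, by (14), the active branch is better by at least
$$
\gamma^3\Delta\Gamma-3\alpha g(\eta)-4\alpha g(\eta)\ge\big(8(1-\beta)-7\big)\alpha g(\eta)>0 .
$$
The case $\lambda=0$ shows that $\pi_\omega$ is optimal. The case $\lambda=1$ verifies (2). Both assumptions thus hold on all lifts, with a class of size $2^m\le N$.

**Loss.** Let $Z$ be the probability of reaching $\mathsf B$ in two steps from a uniformly chosen $s_j$. The offending action has gap at least $\gamma^2H/2-\beta$. The states $s_j$ have total initial mass $H\eta/8$. By (7),
$$
\operatorname{SubOpt}\ge\frac{H\eta}8\Big(\frac1{16}-\frac1{128}\Big)Z\ge8\epsilon Z .
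$$
For a fixed blind policy started at $s_j$, the law of its first two actions does not depend on $\omega$. Each such action pair fails for exactly one value of $\omega_j$. The two failure probabilities therefore sum to one.

Changing $\omega_j$ changes the law of one blind tuple by squared Hellinger distance at most $(6\nu\Delta^2+4\xi+1/L)/m$. Choose $\xi$ and $L$ so that this is at most $7\nu\Delta^2/m$. If $n\le m/(28\nu\Delta^2)$, then (8) bounds the total variation between the datasets by $1/2$. Averaging over $\omega$ and $j$ gives $\mathbb EZ\ge1/4$ for every blind learner.

By Lemma B.2, $\mathbb EZ\ge0.24$ on a large lift, so $Z>1/8$ with probability above $0.01$. Finally,
$$
\frac m{28\nu\Delta^2}=\frac{mH^2C^{2-p}}{7168\,\alpha^2\eta^p}\gtrsim\frac{H^{2+p}C^{2-p}\log N}{\alpha^2\epsilon^p}.\qquad∎
$$

### D.3 Proof of Theorem 4.2

**Parameters.** Set
$$
R=\Big\lfloor\frac1{4096\epsilon}\Big\rfloor\ge2,\qquad k=\lceil24\log R\rceil\le H,\qquad m=\Big\lfloor\frac{\log N}{\log(1/\epsilon)}\Big\rfloor\ge1 .
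$$
Let $T\subset\{0,1\}^k$ consist of the strings with at least $3k/4$ ones. Hoeffding's inequality gives $2^{-k}|T|\le e^{-k/8}\le R^{-3}$.

**Construction.** The actions are $\{1,2,3\}$. There are $mR$ corridors, indexed by $(j,i)\in[m]\times[R]$. For each group $j$, the parameter $\omega$ specifies an exceptional corridor $i_j\in[R]$ and a key $z_j\in\{1,2\}$. There are $(2R)^m\le N$ parameters. The *best action* is $2$ in exceptional corridors and $1$ in the others.

A corridor has layers $h=1,\dots,k+1$, and layer $h$ has one state for each $\sigma\in\{0,1\}^{h-1}$. The corridor and layer are visible. In the last layer, whether $\sigma\in T$ is also visible. The string is otherwise hidden.

- In layers $h\le k$, the process exits with probability $1/k$. On exit, it enters $\mathsf G$ with probability $1/2+1/R$ under the best action and $1/2$ under the others. Otherwise it enters $\mathsf B$.
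- If it does not exit, it appends a bit to $\sigma$. The best action appends a uniform bit, action $3$ appends $0$, and the remaining action appends $1$.
- In the last layer, one *correct* action leads to $\mathsf G$, and the others lead to $\mathsf B$. The correct action is $z_j$ if $\sigma\in T$, and $1$ otherwise.

The reward is $1$ at $\mathsf G$ and zero elsewhere. The distribution $\rho$ puts mass $1/2$ on the first layer, a further $1/4$ equally on all layers, and $1/8$ on each absorbing state. The distribution $\mu$ puts mass $3/(HC)$ on each layer and divides the rest equally between the absorbing states. Within a layer, both are uniform over corridors and strings. The behavior policy is uniform.

**Realizability.** Fix a corridor and a position $h\le k$. Flip bit $h$ in all later layers, and exchange the two deterministic writing actions in layer $h$. In the last layer, permute actions so that correct actions map to correct actions. This map preserves $P,r,\rho,\mu$, so it is an automorphism, and it extends to the lift. Permuting copies of a state is also an automorphism, as is exchanging the two incorrect actions at a final state.

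Flipping an earlier bit leaves the actions in a nonfinal layer unchanged. Hence $\Phi_I$ there depends only on the corridor, layer and action. In the last layer, it depends only on the corridor and on whether the action is correct.

For fixed $\omega$, the target is thus a function of the visible part and the action. Different namings are related by isomorphisms that preserve both. One function per $\omega$ therefore realizes $\Phi$ on all namings.

**Coverage.** A policy invariant under these automorphisms has uniform state occupancy within each layer of each corridor. That layer is visited at most once, so its occupancy is at most $1/(HmR)$. Its data mass per action is $1/(HCmR)$, so the ratio is at most $C$. At $\mathsf G$ and $\mathsf B$ the ratio is at most $12$. This covers every label-free policy. It also covers the optimal policy that takes best and correct actions and is uniform at absorbing states.

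**Loss.** Consider trajectories that start in the first layer and reach the last. Such a trajectory *hedges* if more than $k/4$ of its first $k$ actions differ from $1$. Let $E_1$ be the event that it hedges in an ordinary corridor. Let $E_2$ be the event that it takes an incorrect final action in an exceptional corridor.

A suboptimal action has gap $\gamma H/(kR)$ in a nonfinal layer and $\gamma H$ in the last layer. Since $\gamma^{k+1}\ge1/8$, identity (7) gives
$$
\operatorname{SubOpt}\ge\frac Z{32R},\qquad Z:=\Pr\nolimits_\pi(E_1)+R\Pr\nolimits_\pi(E_2)\in[0,2]. \tag{15}
$$

Fix a blind policy. Feed it the visible sequence that traverses corridor $(j,i)$ and ends in $T$. Let $a_{j,i}$ be its probability of hedging. Let $q_{j,i,z}$ be its probability of not hedging and then choosing an action other than $z$. These numbers do not depend on $\omega$, and
$$
q_{j,i,1}+q_{j,i,2}\ge1-a_{j,i}. \tag{16}
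$$
In an exceptional corridor, a trajectory that does not hedge must end in $T$. Each corridor's first state has initial mass at least $1/(2mR)$. The last layer is reached with probability $(1-1/k)^k\ge1/4$, whatever the actions. Consequently,
$$
Z\ge\frac1{8m}\sum_{j=1}^mW_j,\qquad W_j:=\frac1R\sum_{i\ne i_j}a_{j,i}+q_{j,i_j,z_j}\in[0,2]. \tag{17}
$$

**Indistinguishability.** Fix $j$ and the parameters of all other groups. Let $P_{i,z}$ be the law of a blind tuple when $(i_j,z_j)=(i,z)$. Let $P_0$ be its law when group $j$ has no exceptional corridor and has key $1$. These laws differ on only three kinds of outcomes.

1. Exits from corridor $(j,i)$ have mass $3/(HCmR)$. By (8), they contribute at most $9/(HCmR^3)$ to $\mathrm{Hel}^2(P_{i,z},P_0)$.
2. Transitions into or out of the $T$-states of group $j$ have mass at most $6/(HCmR^3)$ under either law, because a uniform action appends a uniform bit. They contribute at most $12/(HCmR^3)$.
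3. Transitions into the other final states of corridor $(j,i)$ change in probability by the same amounts as transitions into its $T$-states. They contribute at most $6/(HCmR^3)$.

For small $c$, the assumed sample size satisfies $n\le HCmR^3/1728$. Then (8) gives $\mathrm{TV}(P_{i,z}^n,P_0^n)\le1/8$.

Under $P_0^n$, the output is independent of the uniform pair $(i_j,z_j)$. Put $\bar a=\mathbb E_0[R^{-1}\sum_ia_{j,i}]$. By (16),
$$
\mathbb E_0W_j\ge(1-1/R)\bar a+(1-\bar a)/2\ge1/2 .
$$
Under the true laws, $\mathbb EW_j\ge1/2-2/8=1/4$. Hence (17) gives $\mathbb EZ\ge1/32$ for every blind learner.

By Lemma B.2, $\mathbb EZ\ge1/33$ for every learner on a sufficiently large lift. Since $Z\le2$,
$$
\Pr(Z>1/128)\ge\tfrac12\big(\tfrac1{33}-\tfrac1{128}\big)>0.01 .
$$
On this event, (15) gives $\operatorname{SubOpt}>1/(4096R)\ge\epsilon$. ∎

## References

- L. Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.
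- J. Chen and N. Jiang (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- J. Chen and N. Jiang (2022). Offline reinforcement learning under value and density-ratio realizability: The power of gaps. *UAI*.
- D. Foster, A. Block and D. Misra (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Y. Hao, G. Jiang and S. Qiu (2026). Fast rates for offline Q-learning with KL regularization. arXiv:2610.18839.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- N. Jiang and J. Huang (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.
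- J. Lee, W. Jeon, B.-J. Lee, J. Pineau and K.-E. Kim (2021). OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*.
- H. Liu, B. Snyder and C.-Y. Wei (2026). On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.
- A. Ozdaglar, S. Pattathil, J. Zhang and K. Zhang (2023). Revisiting the linear-programming framework for offline RL with general function approximation. *ICML*. Extended version: arXiv:2212.13861.
- M. Puterman (1994). *Markov Decision Processes*. Wiley.
- P. Rashidinejad, H. Zhu, K. Yang, S. Russell and J. Jiao (2023). Optimal conservative offline RL with general function approximation via augmented Lagrangian. *ICLR*.
- M. Uehara, N. Kallus, J. D. Lee and W. Sun (2023). Offline minimax soft-Q-learning under realizability and partial coverage. *NeurIPS*.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro and A. Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
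- T. Xie and N. Jiang (2021). Batch value-function approximation with only realizability. *ICML*.
- W. Zhan, B. Huang, A. Huang, N. Jiang and J. D. Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT*. arXiv:2202.04634.
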